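\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newdefinition{rem}{Remark}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\x}{\vc{x}}
\newcommand{\y}{\vc{y}}
\newcommand{\z}{\vc{z}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}
\title{A short convergence proof for the boundary method in semi-discrete
optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the convergence theorem for the boundary method
of Dieci and Walsh, for every $p$-norm cost with $p\in[1,\infty]$. It needs no
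curvature or volume estimates. For bounded densities, a telescoping sum shows
that the error in the Wasserstein distance is $O(w^2)$, where $w$ is the grid
width, with an explicit constant. This order is sharp: the order $w^d$ announced
for $\R^d$ holds in the plane and fails for $d\ge3$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
This paper concerns the \emph{boundary method} of Dieci and Walsh~\cite{DW},
which solves a semi-discrete transport problem by refining a grid only near the
interfaces of the optimal partition. Their main result has two parts:
\begin{itemize}
\item[(a)] if the first grid is fine enough, no part of an interface is ever
discarded \cite[Theorems 3.21 and 3.22]{DW};
\item[(b)] in that case, the error in the Wasserstein distance at width $w_r$ is
at most $w_r^dLM\gamma_{\max}$ \cite[Theorem 3.25]{DW}.
\end{itemize}
Here $w_r^dL$ is the volume of the retained boxes, $M$ bounds the density, and
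$\gamma_{\max}$ bounds the pointwise error in the cost.

We prove (a) in Theorem~\ref{t:contain} and (b) in Theorem~\ref{t:main}. To
obtain a rate from (b), Dieci and Walsh assert that $L$ stays bounded under
refinement \cite[Theorem 3.24 and Remark 7]{DW}. That assertion is false for
$d\ge2$, and the resulting rate $O(w_r^d)$ is false for $d\ge3$; see
Section~\ref{s:example}. We prove the correct rate, $O(w_r^2)$, in every
dimension. Kantorovich duality is the only result from transport theory that we
use.

\subsection{Semi-discrete problem}
The following assumptions hold throughout.
\begin{center}
\fbox{\parbox{0.88\textwidth}{
\begin{itemize}
\item[(1)] $\mu$ is an absolutely continuous probability measure on the cube
$A=[0,l]^d$. Its density may vanish on part of $A$.
\item[(2)] $\nu=\sum_{i=1}^n\nu_i\delta_{\y_i}$ is a probability measure on a set
$Y\subset\R^d$ of $n\ge2$ distinct points, with every $\nu_i>0$.
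\item[(3)] The ground cost is $c(\x,\y)=\norm{\x-\y}_p$, with $p\in[1,\infty]$.
\end{itemize}}}
\end{center}
We write $c_i(\x):=c(\x,\y_i)$ for $\x\in\R^d$. The \emph{Wasserstein distance}
$P^*$ is the minimum of $\int c\,d\pi$ over all plans $\pi$ with marginals $\mu$
and $\nu$. A bound $M$ on the density is inferred from (1) in~\cite{DW}, but it
does not follow from (1), so we assume it explicitly where it is needed.

\subsection{Shift characterization}\label{s:shift}
We use duality in the following form \cite[Theorem 5.10]{Villani}. Given a finite
measure on $A$ and a measure on $Y$ of equal mass, an optimal plan exists, and
there are \emph{shifts} $b_1,\dots,b_n\in\R$ such that every optimal plan is
concentrated on the pairs $(\x,\y_i)$ with
\begin{equation}\label{e:dual}
b_i-c_i(\x)=\max_j\,\{b_j-c_j(\x)\}.
\end{equation}

Fix shifts $a_1,\dots,a_n$ for $(\mu,\nu)$, and define
\[
F:=\max_j\,\{a_j-c_j\},\qquad A_i:=\{\x\in A\mid a_i-c_i(\x)=F(\x)\}.
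\]
Then $\mu(A_i)\ge\nu_i>0$. Partition the points of $A$ according to which cells
$A_i$ contain them. Since $\mu$ has no atoms, each part can be cut into pieces
having the masses that an optimal plan sends from it to $\y_1,\dots,\y_n$. This
gives a map $T$ that carries $\mu$ to $\nu$, with $T(\x)=\y_i$ only if
$\x\in A_i$. The map and the plan both cost $\sum_ia_i\nu_i-\int F\,d\mu$, so $T$
is optimal.

\subsection{Earlier approaches}
The proof of (a) in~\cite{DW} bounds the curvature of the interfaces and then
places a sphere between grid points. It relies on bounds for second derivatives
of the cost, which are unavailable when $p<2$. Our proof needs only a nonzero
gradient. The two computations that supply it (Lemma~\ref{l:grad}) are those used
by Walsh~\cite[Theorems 3.1 and 3.2]{Walsh} in his study of uniqueness. Dieci and
Omarov obtain the nonvanishing of the gradient for even $p$ in their work on
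Newton's method; see \cite[Remark 2.23]{DO}.

Discretization errors for the optimal cost have often been studied through
smoothness. Bartels and Hertzog~\cite{BH} obtain quadratic convergence for a
nodal discretization with a smooth cost. Jacobs and Phillips~\cite{JP} treat
grids and the squared Euclidean cost using the regularity of the optimal map.

Our estimate starts from the usual expression of a duality gap as an integral of
slacks. Slacks near the interfaces also drive the second-order analysis of
entropic regularization by Altschuler, Niles-Weed and Stromme~\cite{ANS}. We
control them with a standard device for taking maxima of differences of convex
functions, a class studied by Hartman~\cite{Hartman}. We have not found the
resulting estimate, Lemma~\ref{l:grid}, in the literature.

\section{Boundary Method}
\subsection{Boundary set and grids}
The \emph{boundary set} is $B:=\bigcup_{i\ne j}(A_i\cap A_j)$, and the
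\emph{strict interior} of $A_i$ is $\mathring A_i:=A_i\setminus B$. With
$h_{ij}:=(a_i-c_i)-(a_j-c_j)$, we have
\begin{equation}\label{e:strict}
\mathring A_i=\{\x\in A\mid h_{ij}(\x)>0\text{ for all }j\ne i\}.
\end{equation}
These sets are disjoint and open in $A$, and $T=\y_i$ on $\mathring A_i$.

At level $r$, the cube $A$ is divided into closed boxes of width $w_r$, where
$l/w_1$ and $w_r/w_{r+1}\ge2$ are integers. The box with center $\x$ is written
$\x^r$. The \emph{neighbors} of $\x$ are the points $\x+w_r\vc v$ with
$\vc v\in\V:=\{-1,0,1\}^d\setminus\{\vc0\}$. We call $\x$ \emph{internal} if its
box and those of all its neighbors have positive mass.

\begin{definition}[Grid solution]
Let $R\subseteq A$ be a union of boxes of level $r$, and let $\lambda$ be a
measure on $Y$ of mass $\mu(R)$. Take an optimal plan from
$\sum_{\x^r\subseteq R}\mu(\x^r)\delta_{\x}$ to $\lambda$. Cut each box, in any
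measurable way, into pieces having the masses that its center sends to
$\y_1,\dots,\y_n$. The resulting map $R\to Y$ is a \emph{grid solution} for
$(R,\lambda)$.
\end{definition}

\subsection{The algorithm}
The method keeps a set $A^r$ of active centers, a partial cost $\widetilde P$,
and the unmet demand $\tilde\nu$. A bar over a set of centers denotes the union
of their boxes. We omit the optional recovery of the shifts.
\begin{center}
\fbox{\parbox{0.88\textwidth}{
\begin{itemize}
\item[(0)] Start with $r=1$, $\widetilde P=0$, $\tilde\nu=\nu$, and with $A^1$
the centers of all boxes of positive mass.
\item[(1)] Label the grid points, as explained below.
\item[(2)] If $\x\in A^r$ is internal, and $\x$ and all its neighbors have label
$i$, \emph{discard} $\x^r$ with label $i$: add $\int_{\x^r}c_i\,d\mu$ to
$\widetilde P$ and subtract $\mu(\x^r)$ from $\tilde\nu(\y_i)$. The remaining
centers form $B^r$.
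\item[(3)] To continue, subdivide $\bar B^r$, let $A^{r+1}$ be the centers of the
new boxes of positive mass, and return to Step (1) at level $r+1$.
\item[(4)] To stop, add to $\widetilde P$ the cost, integrated against $\mu$, of
a grid solution for $(\bar B^r,\tilde\nu)$. Call the total $\widetilde P_r^*$.
\end{itemize}}}
\end{center}
Thus $\widetilde P_r^*=\int c(\z,\widetilde T_r(\z))\,d\mu(\z)$, where
$\widetilde T_r$ is the grid solution on $\bar B^r$ and equals $\y_i$ on boxes
discarded with label $i$. This map carries $\mu$ to $\nu$. As in~\cite{DW},
integrals and discrete problems are evaluated exactly.

Two kinds of label occur in~\cite{DW}. The analysis there
\cite[Section 3.3.1]{DW} uses \emph{exact labels}: a grid point has label $i$ if
it lies in $\mathring A_i$. Statement (a) refers to these. The implementation
uses \emph{computed labels}: one finds a grid solution for
$(\bar A^r,\tilde\nu)$, and a point has label $i$ if all the mass of its box goes
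to $\y_i$, or if it lies in a box already discarded with label $i$. Step (4) then
uses the restriction of that solution to $\bar B^r$, which is again a grid
solution, since a restriction of an optimal plan is optimal.

For either kind, we call a discard with label $i$ \emph{correct} if $T=\y_i$
holds $\mu$-a.e.\ on the box. As long as all discards are correct, $T$ carries
$\mu|_{\bar B^r}$ to $\tilde\nu$. In particular $\tilde\nu\ge0$, so Step (4) is
well defined.

\section{Mathematical support}
We first show that the discards are correct, and then estimate the error.

\subsection{Containment of the boundary set}

\begin{lemma}\label{l:grad}
Let $1<p<\infty$, $d\ge2$, and $i\ne j$. If $h_{ij}(\x)=0$, then $h_{ij}$ is
$C^1$ near $\x$ and $\nabla h_{ij}(\x)\ne\vc0$.
\end{lemma}
\begin{proof}
Since $\mu(A_j)>0$, some $\z\in A_j$ lies off the line through $\y_i$ and $\y_j$.
Minkowski's inequality is strict there, so
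$a_i-a_j\le c_i(\z)-c_j(\z)<\norm{\y_i-\y_j}_p$. The same holds with $i$ and $j$
exchanged, and therefore
\begin{equation}\label{e:gap}
\abs{c_i(\x)-c_j(\x)}=\abs{a_i-a_j}<\norm{\y_i-\y_j}_p .
\end{equation}
In particular $\x\ne\y_i,\y_j$, so $h_{ij}$ is $C^1$ near $\x$. The coordinates
of $\nabla c_i(\x)$ are $\sgn(u_k)\abs{u_k}^{p-1}$, where
$\vc u=(\x-\y_i)/c_i(\x)$, so the gradient determines the unit vector $\vc u$.
Hence $\nabla c_i(\x)=\nabla c_j(\x)$ would give
$\y_j-\y_i=(c_i(\x)-c_j(\x))\vc u$, contrary to~\eqref{e:gap}.\qed
\end{proof}

\begin{theorem}\label{t:contain}
There is $w_0>0$ such that, for all $\x$, $i$, and $0<w\le w_0$,
\begin{equation}\label{e:stencil}
\x+w\V\subseteq\mathring A_i
\quad\Longrightarrow\quad
\x+[-w/2,\,w/2]^d\subseteq\mathring A_i .
\end{equation}
If $p\in\{1,\infty\}$ or $d=1$, every $w_0$ works. Consequently, with exact
labels and $w_1\le w_0$, all discards are correct, and
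$B\cap\bar A^r\subseteq\bar B^r$ for every $r$.
\end{theorem}
\begin{proof}
The box lies in $A$ by convexity. By~\eqref{e:strict}, it suffices to fix one of
the finitely many functions $h=h_{ij}$ and show that $h>0$ on $\x+w\V$ implies
$h>0$ on the box. For $p<\infty$ we prove this on the larger box
$\x+[-3w/4,\,3w/4]^d$.

\emph{Case $1<p<\infty$ and $d\ge2$.} If no $w_0$ works, there are $t_m\downarrow0$,
$\x_m\in A$, and $\norm{\vc u_m}_\infty\le3/4$ with
\[
h(\x_m+t_m\vc u_m)\le0<h(\x_m+t_m\vc v)\qquad\text{for all }\vc v\in\V .
\]
Along a subsequence, $\x_m\to\x$ and $\vc u_m\to\vc u$. Then $h(\x)=0$, so
$\vc g:=\nabla h(\x)\ne\vc0$ by Lemma~\ref{l:grad}. For
$\vc v=-(\sgn g_k)_k\in\V$, the mean value theorem gives the contradiction
\[
0\le\lim_{m\to\infty}\frac{h(\x_m+t_m\vc v)-h(\x_m+t_m\vc u_m)}{t_m}
=\vc g\cdot(\vc v-\vc u)\le-\tfrac14\norm{\vc g}_1 .
\]

\emph{Case $p=1$ or $d=1$.} Every function
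$t\mapsto\abs{t-\alpha}-\abs{t-\beta}$ is monotone. Hence $h$ is monotone in each
coordinate, and its minimum over $\x+[-w,w]^d$ is attained at a corner.

\emph{Case $p=\infty$.} Given $\z$ in the box, choose a signed coordinate vector
$\vc e=\pm\vc e_k$ with $c_i(\z)=\vc e\cdot(\z-\y_i)$. Put $\x'=\x+w\vc e$ and
$t=\vc e\cdot(\x'-\z)$. Since $t\ge w/2$, we have $\norm{\x'-\z}_\infty=t$. Thus
$c_i(\x')\ge c_i(\z)+t$ and $c_j(\x')\le c_j(\z)+t$, so $h(\z)\ge h(\x')>0$.

This proves~\eqref{e:stencil}. A box discarded with exact label $i$ therefore
lies in $\mathring A_i$, which is disjoint from $B$ and on which $T=\y_i$.\qed
\end{proof}

\subsection{The Wasserstein distance error}
When the density of $\mu$ is bounded by $M$, we set
\[
K:=(n-1)\,d^2\,l^{d-1}M .
\]

\begin{lemma}\label{l:grid}
Let $\widetilde S$ be a grid solution for $(R,\lambda)$ at width $w=w_r$, and let
$S$ be any map carrying $\mu|_R$ to $\lambda$. Then
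\[
E:=\int_R\bigl[c(\z,\widetilde S(\z))-c(\z,S(\z))\bigr]\,d\mu(\z)
\le d^{1/p}w\,\mu(R).
\]
If the density of $\mu$ is bounded by $M$, then also $E\le Kw^2$.
\end{lemma}
\begin{proof}
Let $b_1,\dots,b_n$ be shifts for the discrete problem that defines
$\widetilde S$, and introduce the slacks
\[
s_i:=\max_j\,\{b_j-c_j\}-(b_i-c_i)\ge0 .
\]
Replacing each $c_i$ by $s_i$ does not change $E$, because $S$ and $\widetilde S$
have the same source and target measures. By~\eqref{e:dual}, $s_i(\x)=0$ whenever
$\widetilde S$ sends mass from $\x^r$ to $\y_i$. Hence
\begin{equation}\label{e:slack}
E\le\sum_{\x^r\subseteq R}\mu(\x^r)\,\sigma(\x),\qquad
\sigma(\x):=\max\{s_i(\x+\vc u)\mid s_i(\x)=0,\ \norm{\vc u}_\infty\le w/2\}.
\end{equation}
Each $s_i$ is $2$-Lipschitz in the $p$-norm, so $\sigma\le d^{1/p}w$. This is the
first bound.

For the second, write $s_i=G-G_i$, where
\[
G_i:=b_i+\sum_{j\ne i}c_j,\qquad G:=\max_iG_i .
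\]
These functions are convex and $(n-1)$-Lipschitz on $\R^d$. If $s_i(\x)=0$, then
$G_i(\x+\vc u)\ge2G_i(\x)-G_i(\x-\vc u)\ge2G(\x)-G(\x-\vc u)$, and so
\[
s_i(\x+\vc u)\le G(\x+\vc u)-2G(\x)+G(\x-\vc u)=:\Delta(\x,\vc u).
\]
As a function of $\vc u$, the second difference $\Delta$ is convex, even,
nonnegative, and zero at $\vc0$. If $\norm{\vc u}_\infty\le w/2$, then $\vc u$ is
a convex combination of $\vc0$ and the vectors $\sgn(u_k)\,dw\,\vc e_k$, the
latter having weights $\abs{u_k}/(dw)\le1/(2d)$. Therefore
\begin{equation}\label{e:second}
\sigma(\x)\le\frac1{2d}\sum_{k=1}^d\Delta(\x,dw\,\vc e_k).
\end{equation}

We sum this over all centers of the full grid on $A$. Put $N=l/w$, and let
$\x_m=\x_0+mw\vc e_k$, $1\le m\le N$, be one row of centers. The numbers
$D_m:=G(\x_m)-G(\x_{m-d})$, defined for all integers $m$, satisfy
$\abs{D_m}\le(n-1)dw$, and the sum along the row telescopes:
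\[
\sum_{m=1}^N\Delta(\x_m,dw\,\vc e_k)=\sum_{m=1}^N(D_{m+d}-D_m)
=\sum_{m=1}^d(D_{N+m}-D_m)\le2(n-1)d^2w .
\]
There are $N^{d-1}$ rows in each of the $d$ directions, so~\eqref{e:second} gives
$\sum_{\x}\sigma(\x)\le(n-1)d^2N^{d-1}w$. Since $\mu(\x^r)\le Mw^d$,
inequality~\eqref{e:slack} yields $E\le Kw^2$.\qed
\end{proof}

\begin{theorem}\label{t:main}
Suppose the discards through level $r$ are correct; with exact labels and
$w_1\le w_0$, this holds for every $r$. Let $\gamma_{\max}$ bound
$\abs{c(\z,\widetilde T_r(\z))-c(\z,T(\z))}$ on $\bar B^r$. Then
\begin{equation}\label{e:general}
0\le\widetilde P_r^*-P^*\le\mu(\bar B^r)\,\min\{\gamma_{\max},\,d^{1/p}w_r\}.
\end{equation}
If the density of $\mu$ is bounded by $M$, and $\abs{\bar B^r}=w_r^dL$, then
\begin{equation}\label{e:rate}
\abs{\widetilde P_r^*-P^*}\le w_r^dLM\gamma_{\max}
\qquad\text{and}\qquad
\abs{\widetilde P_r^*-P^*}\le(n-1)\,d^2\,l^{d-1}M\,w_r^2 .
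\end{equation}
\end{theorem}
\begin{proof}
The claim about exact labels is Theorem~\ref{t:contain}. Since $\widetilde T_r$
carries $\mu$ to $\nu$ and agrees with $T$ $\mu$-a.e.\ outside $\bar B^r$,
\[
0\le\widetilde P_r^*-P^*
=\int_{\bar B^r}\bigl[c(\z,\widetilde T_r(\z))-c(\z,T(\z))\bigr]\,d\mu(\z).
\]
Bounding the integrand gives the two estimates involving $\gamma_{\max}$.
Lemma~\ref{l:grid}, with $R=\bar B^r$ and $S=T$, gives the other two.\qed
\end{proof}

This completes the convergence proof. Lemma~\ref{l:grid} also limits the effect
of incorrect discards.

\begin{corollary}\label{c:computed}
Use computed labels, and let the density be bounded by $M$. If the discards
before level $q$ are correct, which is automatic for $q=1$, then
$0\le\widetilde P_r^*-P^*\le\frac43Kw_q^2$ for all $r\ge q$.
\end{corollary}
\begin{proof}
The map $\widetilde T_m$ is a grid solution on $\bar A^m$. Elsewhere it agrees
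$\mu$-a.e.\ with $T$ if $m=q$, and with $\widetilde T_{m-1}$ if $m>q$. All these
maps carry $\mu$ to $\nu$. Apply Lemma~\ref{l:grid} for $m=q,\dots,r$, and use
$\sum_{m\ge q}w_m^2\le\frac43w_q^2$.\qed
\end{proof}

The next two remarks match our formulation with that of~\cite{DW}.

\begin{rem}
Theorem 3.25 of~\cite{DW} assumes $B\subseteq\bar B^r$. With exact labels this
implies correctness, whatever the initial width: the interior of a discarded box
is connected and misses $B$, so it lies in the same $\mathring A_i$ as its
center. The treatment of $\bar B^r$ in the last step is left open in~\cite{DW}.
The bound $w_r^dLM\gamma_{\max}$ holds, by the same proof, for any assignment of
$\bar B^r$ to $Y$.
\end{rem}

\begin{rem}
The test in \cite[Equation (3.12)]{DW} skips neighbors that were discarded
earlier. For exact labels and $w_1\le w_0$ this changes nothing, by induction on
$r$. Suppose $\z\in A^r$ has a neighbor in a box with center $\x$ and width
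$w\ge2w_r$, discarded with label $i$. Then
$\norm{\z-\x}_\infty\le(w+w_r)/2\le3w/4$, and the proof of
Theorem~\ref{t:contain} gives $\z\in\mathring A_i$ when $p<\infty$. When
$p=\infty$, keep coordinate $k$ of $\x'$ in that proof, and take the others from
the center of the width-$w$ box containing $\z$. They differ from those of $\z$
by at most $(w-w_r)/2\le t$, so again $\z\in\mathring A_i$. A skipped neighbor
thus always has the label of $\z$.
\end{rem}

\section{An example with a known solution}\label{s:example}
We now show that the exponent $2$ in~\eqref{e:rate} cannot be raised. Let $d\ge2$
and $p=2$. After a translation, let $\mu$ be uniform on $A=[-1/2,1/2]^d$, and put
mass $1/2$ at each of
\[
\y_1=\tfrac18(1,2,0,\dots,0),\qquad\y_2=-\y_1 .
\]
With $\ell(\z):=z_1+2z_2$, we have $c_1^2-c_2^2=-\ell/2$. By symmetry, $T$ sends
each point to its nearest target, and $B=A\cap\{\ell=0\}$. Take dyadic widths
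with any $w_1\le1/4$, and write $w=w_r$.

At every grid center, $\ell$ is an odd multiple of $w/2$, so it is nonzero. By
induction on $r$, the active and discarded regions are symmetric under
$\z\mapsto-\z$, and the two unmet demands are equal. Sending each center to its
nearest target is then the unique discrete optimum. Since $\ell$ is linear, each
discarded box lies strictly on one side of $B$. Thus computed and exact labels
agree, all discards are correct, and no box is cut.

Consider the centers with $\abs{x_2}<1/4$ and $x_1=w/2-2x_2$. There are
$w^{1-d}/2$ of them, and $\ell=w/2$ at each. Their boxes meet $B$, so they are
retained, and $\widetilde T_r$ sends them to $\y_1$. In each such box, the set
$\{\ell\le-w/2\}$ is a prism over a right triangle with legs $w/2$ and $w/4$, and
has volume $w^d/16$. On that set,
\[
c_1-c_2=\frac{-\ell}{2(c_1+c_2)}\ge\frac{w}{8\sqrt d}.
\]
At no point does $\widetilde T_r$ cost less than $T$. Consequently,
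\[
\abs{\bar B^r}\ge\frac{w_r}{2}
\qquad\text{and}\qquad
\widetilde P_r^*-P^*\ge\frac{w_r^2}{256\sqrt d}.
\]
The second inequality excludes the rate $O(w_r^d)$ when $d\ge3$. The first
contradicts the estimate $\abs{\bar B^r}=O(w_r^d)$ of \cite[Theorem 3.24]{DW}.
The proof given there multiplies the $(d-1)$-dimensional measure of $B$ by the
volume of a $d$-dimensional ball, and this product does not bound the volume of a
neighborhood of $B$.

\section{Conclusions and future work}
The convergence of the boundary method rests on two facts. On a fine grid, an
interface that meets a box is detected at a neighbor of its center. The excess
cost of a grid solution is bounded by second differences of a single convex
function, and these telescope. The result is a sharp quadratic rate, with a
constant that does not depend on $p$ or on the positions and weights of the
targets.

Like its counterpart in~\cite{DW}, Theorem~\ref{t:contain} concerns exact labels.
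For computed labels, Corollary~\ref{c:computed} bounds the error by
$\frac43Kw_1^2$ with no assumption on the discards, but we have not shown that a
fixed $w_1$ makes all later discards correct. It would be useful to know when it
does.

\end{document}
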